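\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}

\title{An elementary analysis of the discretization error\\ in the chemical Fokker--Planck eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor-structured parametric analysis of reaction networks discretises a Dirichlet eigenvalue problem for the chemical Fokker--Planck operator on a box. A theorem of Liao (2019) states that the principal eigenpair is approximated to second order in the maximum norm. It assumes that the scheme is monotone and irreducible, and that the eigenfunction is smooth enough for the truncation error to be $O(h^2)$. We give an elementary proof under these assumptions. It needs no expansion in eigenvectors, no spectral gap, and no discrete H\"older or Harnack estimate. One barrier function gives the eigenvalue estimate. A count of contact points, a summation by parts and a weak limit give the eigenvector estimate. A two-species example shows that the smoothness assumption cannot be omitted.
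\end{abstract}

\section{Introduction}

\subsection{Fokker--Planck modelling}

Consider $N$ chemical species and $M$ reactions. Reaction $r$ changes the state by $\nu_r\in\mathbb Z^N$, and its mass-action propensity $\alpha_r$ is a polynomial. The chemical Fokker--Planck operator is
\[
Lu=\sum_{i,j=1}^N\partial_i\partial_j(a_{ij}u)+\sum_{i=1}^N\partial_i(b_iu),
\qquad
a_{ij}=\frac12\sum_{r=1}^M\nu_{r,i}\nu_{r,j}\alpha_r,
\qquad
b_i=-\sum_{r=1}^M\nu_{r,i}\alpha_r .
\]
Let $\Omega$ be a bounded open box such that $a=(a_{ij})$ is positive definite on $\overline\Omega$. The stationary distribution of the network is approximated by the principal eigenfunction $P\in C^\infty(\Omega)\cap C(\overline\Omega)$, which solves
\begin{equation}\label{eq:eig}
LP=\lambda P\quad\text{and}\quad P>0\quad\text{in }\Omega,\qquad P=0\quad\text{on }\partial\Omega .
\end{equation}
We use two classical facts about this problem. First, the pair $(\lambda,P)$ exists and $\lambda$ is simple: every $U\in C^2(\Omega)\cap C(\overline\Omega)$ with $LU=\lambda U$ and zero boundary values is a multiple of $P$ \cite{BNV}. Second, distributional solutions of $LU=\lambda U$ are smooth in $\Omega$ \cite{Hormander}.

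\subsection{Finite difference approximation}

The tensor method of \cite{LVE} replaces \eqref{eq:eig} by an eigenvalue problem for a difference matrix $A_h$, and solves that problem in a low-rank format. Liao \cite{Liao} examines five sources of error in this method. The result argued at greatest length there, and the only one treated here, is Theorem 4.3 on the second-order accuracy of the principal eigenpair of $A_h$.

The argument in \cite{Liao} expands the grid values of $P$ in the eigenvectors of $A_h$, which presupposes that $A_h$ is diagonalizable. It also needs bounds, uniform in the grid size, on the first expansion coefficient, on the spectral gap, and on the maximum norms of an eigenvector matrix and its left inverse. These properties are not established there.

Rates of convergence are classical for self-adjoint operators \cite{BH,Kuttler} and for non-self-adjoint operators in one dimension \cite{Carasso}. In several dimensions, the closest work we know is by Birindelli, Camilli and Capuzzo Dolcetta \cite{BCC}. They prove uniform convergence of the principal eigenpair, without a rate, for linear and fully nonlinear schemes with uniformly positive weights. Their proof rests on the discrete Krylov--Safonov H\"older estimates of Kuo and Trudinger (see \cite{KT}). The proof below needs neither these estimates nor any information on the other eigenpairs of $A_h$. Its only ingredient from matrix theory is the Perron--Frobenius theorem.

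\subsection{The two errors}

Section 2 describes the scheme and states the theorem. Its assumptions are monotonicity with irreducibility (H1) and an $O(h^2)$ truncation error (H2). The proof occupies Sections 3 and 4, and Section 5 tests the assumptions on examples.

\paragraph{Eigenvalue error.}
Adding and subtracting a small multiple of one explicit barrier turns $P$ into a supersolution and a subsolution. Touching these with the discrete eigenvector bounds the eigenvalue from both sides (Proposition \ref{prop:value}). This is the Collatz--Wielandt principle. D\'avila, Rodr\'iguez-Paredes and Topp \cite[Proposition 3.1]{DRT} use a boundary barrier in the same way for homogenization in smooth domains.

\paragraph{Eigenvector error.}
Suppose the error were much larger than its residual. After normalisation it would tend weakly to zero, because $\lambda$ is simple, and then strongly, by an energy bound. A count of contact points shows, however, that it stays large on a fixed fraction of the grid (Proposition \ref{prop:stab}). The count is the Aleksandrov--Bakelman--Pucci argument, whose discrete form is found in \cite{KT}. Compactness from discrete energy bounds goes back to \cite{CFL}, and proving stability by contradiction is standard in spectral approximation \cite{Chatelin}. We prove each of these steps in full.

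\section{Discretization}

\subsection{Difference scheme}

Divide the $d$-th side of $\Omega$ into equal steps $h_d$, and put $h=\max_dh_d$ and $\mu_h=h_1\cdots h_N$. Let $\overline\omega_h$ be the set of all nodes and $\omega_h$ the set of interior nodes. A \emph{vector} is a function on $\omega_h$, extended by zero to the boundary nodes. The letters $C$ and $c$ denote positive constants independent of the grid, and $h$ is always taken sufficiently small.

Write $a_{ij}=a_{ij}^++a_{ij}^-$, where $a_{ij}^+$ collects the reactions with $\nu_{r,i}\nu_{r,j}>0$. Let $D_d^\pm$ be the forward and backward difference quotients. The scheme of \cite[Section 4.1]{Liao}, a variant of that in \cite{Samarskii}, is
\begin{align*}
A_hu={}&\sum_d\Big[D_d^+D_d^-(a_{dd}u)+\tfrac12(D_d^++D_d^-)(b_du)\Big]\\
&+\frac12\sum_{i\ne j}\Big[(D_i^+D_j^++D_i^-D_j^-)(a_{ij}^+u)+(D_i^+D_j^-+D_i^-D_j^+)(a_{ij}^-u)\Big].
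\end{align*}
This defines $A_hu$ on $\omega_h$ for any function $u$ on $\overline\omega_h$. The restriction to vectors is the matrix $A_h$. Each term is a symmetric average of the corresponding derivative, so Taylor's formula gives
\begin{equation}\label{eq:cons}
A_h\phi=L\phi+O(h^2)\quad\text{for }\phi\in C^4(\overline\Omega),\qquad
A_h^T\phi=L^*\phi+O(h^2)\quad\text{for }\phi\in C_c^\infty(\Omega).
\end{equation}
Here $L^*$ is the formal adjoint, and the constants depend on $\phi$ only through its $C^4$ norm.

Collecting terms puts the scheme in the form of a master equation,
\begin{equation}\label{eq:master}
A_hu(x)=\sum_z\big[q_z(x-z)u(x-z)-q_z(x)u(x)\big].
\end{equation}
The steps $z$ and their rates are, for all $d$ and all $i<j$,
\[
q_{\pm h_de_d}=\frac{m_d}{h_d^2}\mp\frac{b_d}{2h_d},\qquad
q_{\pm(h_ie_i+h_je_j)}=\frac{a_{ij}^+}{h_ih_j},\qquad
q_{\pm(h_ie_i-h_je_j)}=\frac{-a_{ij}^-}{h_ih_j},
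\]
where
\[
m_d=a_{dd}-\sum_{j\ne d}\frac{h_d}{h_j}\,g_{dj},\qquad g_{ij}=a_{ij}^+-a_{ij}^- .
\]
With $w_z(x)=q_{-z}(x+z)$, $\delta_zu(x)=u(x+z)-u(x)$ and $\gamma_h=A_h1$, this reads
\begin{equation}\label{eq:row}
A_hu=\sum_zw_z\,\delta_zu+\gamma_hu .
\end{equation}
Applying \eqref{eq:cons} to monomials of degree at most two centred at $x$, we obtain
\begin{equation}\label{eq:mom}
|\gamma_h|\le C,\qquad\Big|\sum_zw_zz\Big|\le C,\qquad S:=\sum_zw_zzz^T=2a+O(h^2).
\end{equation}

\subsection{The convergence theorem}

We consider a family of grids with $h\to0$ and make two assumptions.
\begin{itemize}
\item[(H1)] The scheme is monotone, that is, $q_z\ge0$ on $\overline\omega_h$ for every step $z$, and the matrix $A_h$ is irreducible.
\item[(H2)] The truncation error $\tau_h=(A_h-\lambda)P$ satisfies $\|\tau_h\|_\infty\le Ch^2$.
\end{itemize}
Assumption (H1) holds for small $h$ if the propensities are nonnegative and $m_d\ge c$ on $\overline\Omega$ for all $d$. Assumption (H2) holds if $P\in C^4(\overline\Omega)$. Under (H1), the Perron--Frobenius theorem says that the eigenvalue $\lambda_h$ of $A_h$ with largest real part is real and simple, and has an eigenvector $p_h>0$.

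\begin{theorem}[cf.\ Theorem 4.3 in \cite{Liao}]\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}. Normalise $p_h$ by $\mu_h\sum_xp_h(x)=1$, and let $p_\Omega$ be the multiple of $P|_{\omega_h}$ with $p_h^Tp_\Omega=p_h^Tp_h$. Then, for all sufficiently small $h$,
\begin{equation}\label{eq:main}
|\lambda-\lambda_h|\le C_1h^2\qquad\text{and}\qquad\|p_\Omega-p_h\|_\infty\le C_2h^2,
\end{equation}
where $C_1$ and $C_2$ do not depend on the grid.
\end{theorem}

\begin{remark}[Assumptions]
Condition (4.4) of \cite{Liao} is $m_d\ge0$. Remark 4.2 there adds that the drift must not spoil the sign of the off-diagonal entries, and Lemma 4.1 there records irreducibility. Together these give (H1). We read monotonicity in its usual sense, which includes the weights attached to boundary nodes. Assumption (H2) is inequality (4.8) of \cite{Liao}, where it comes from a smoothness assumption on $P$ made at the start of the proof. We require neither strict inequality in $m_d\ge0$ nor comparable steps $h_d$.
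\end{remark}

\begin{remark}[Normalisation]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norms}
\|p_h\|_1=\mu_h^{-1},\qquad p_h^Tp_h\ge(\mu_h|\Omega|)^{-1}.
\end{equation}
Rescaling both vectors so that $\|p_h\|_1=1$, or so that $p_h^Tp_\Omega=p_h^Tp_h=1$, therefore only reduces the error. The statement in \cite{Liao} imposes $\|p_h\|_1=1$ and $p_h^Tp_\Omega=1$ at once, which would put the two vectors on different scales. We follow the proof given there, which uses $p_h^Tp_h=1$.
\end{remark}

\section{Eigenvalue error}

For each of the $2N$ faces $F$ of $\Omega$, let $\ell_F$ be the distance to $F$. Define
\[
\phi_F=1-e^{-K\ell_F},\qquad W=\sum_F\phi_F,\qquad\text{so that}\quad0\le W\le2N .
\]

\begin{lemma}\label{lem:barrier}
There are constants $K,\kappa,C_0>0$ such that, on $\omega_h$,
\[
(A_h-\gamma_h)\phi_F\le-\kappa\qquad\text{and}\qquad(A_h-\lambda)W\le-2+C_0P .
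\]
\end{lemma}

\begin{proof}
Let $\gamma=L1$. If $F$ is normal to $e_d$ and $K$ is large, then
\[
(L-\gamma)\phi_F=\big(-K^2a_{dd}+O(K)\big)e^{-K\ell_F}\le-Ke^{-K\ell_F}.
\]
At each boundary point some $\ell_F$ vanishes. Hence $(L-\lambda)W\le-K+2N\|\gamma-\lambda\|_\infty<-3$ on $\partial\Omega$, once $K$ is fixed large enough. The set where $(L-\lambda)W\ge-3$ is then a compact subset of $\Omega$, on which $P$ is bounded away from zero. So $(L-\lambda)W\le-3+C_0P$ on $\overline\Omega$ for some $C_0$. Both claims now follow from \eqref{eq:cons}.
\end{proof}

\begin{proposition}\label{prop:value}
Under {\rm(H1)} and {\rm(H2)}, we have $|\lambda-\lambda_h|\le C_0\|\tau_h\|_\infty$ for small $h$.
\end{proposition}

\begin{proof}
Put $\varepsilon=\|\tau_h\|_\infty$ and $v_\pm=P\pm\varepsilon W$. As soon as $C_0\varepsilon W\le1$, Lemma \ref{lem:barrier} gives
\[
(A_h-\lambda)v_+\le-\varepsilon+C_0\varepsilon P\le C_0\varepsilon v_+,
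\qquad
(A_h-\lambda)v_-\ge\varepsilon-C_0\varepsilon P\ge-C_0\varepsilon v_- .
\]
Let $t$ be the minimum of $v_+/p_h$ over $\omega_h$, attained at $x$. The function $v_+-tp_h$ is nonnegative on $\overline\omega_h$ and vanishes at $x$. By \eqref{eq:row}, $A_h(v_+-tp_h)(x)\ge0$, so
\[
\lambda_hv_+(x)\le A_hv_+(x)\le(\lambda+C_0\varepsilon)v_+(x).
\]
Likewise, let $t'$ be the maximum of $v_-/p_h$ over $\omega_h$, attained at $x'$. It is positive for small $h$. The function $t'p_h-v_-$ is nonnegative on $\overline\omega_h$ and vanishes at $x'$, so
\[
\lambda_hv_-(x')\ge A_hv_-(x')\ge(\lambda-C_0\varepsilon)v_-(x').
\]
Divide by $v_+(x)>0$ and $v_-(x')>0$.
\end{proof}

\section{Eigenvector error}

\subsection{A priori estimates}

\begin{lemma}\label{lem:apriori}
Assume {\rm(H1)}, and let $u$ be a vector with $\|u\|_\infty=1$ and $\|A_hu\|_\infty\le B$. Then, with constants depending on $B$,
\begin{itemize}
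\item[\rm(i)] $|u(x)|\le C\dist(x,\partial\Omega)$ for $x\in\omega_h$;
\item[\rm(ii)] $|u|\ge1/2$ at no fewer than $c/\mu_h$ nodes;
\item[\rm(iii)] $\mu_h\sum_{x\in\omega_h}\sum_zw_z(x)\,(\delta_zu(x))^2\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:barrier}, for large $C$ the function $v=C\phi_F\pm u$ satisfies $\sum_zw_z\delta_zv<0$ on $\omega_h$. Its minimum is therefore attained at a boundary node, where $v\ge0$. Thus $|u|\le C\phi_F\le CK\ell_F$ for every face $F$.

(ii) We may assume $\max u=1$. For each $\xi\in\mathbb R^N$ with $|\xi|\le1/(2\operatorname{diam}\Omega)$, choose a node $x\in\overline\omega_h$ that maximises $u(x)-\xi\cdot x$. Then $u(x)\ge1/2$, so $x$ is interior. At this node the numbers $s_z=\xi\cdot z-\delta_zu$ are nonnegative, and \eqref{eq:row} and \eqref{eq:mom} give
\[
\sum_zw_zs_z=\xi\cdot\sum_zw_zz-A_hu+\gamma_hu\le C .
\]
Every step has $|z_d|\le h_d$. Hence the $d$-th component of
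\[
S\xi-\sum_zw_z(\delta_zu)\,z=\sum_zw_zs_z\,z
\]
is at most $Ch_d$ in absolute value. So $S(x)\xi$ lies in a box of volume $C\mu_h$ that is determined by $x$. Since $\det S\ge c$, each node is chosen only for $\xi$ in a set of volume at most $C\mu_h$. These sets cover a ball of fixed radius, so at least $c/\mu_h$ nodes are chosen.

(iii) By \eqref{eq:row},
\[
\sum_zw_z(\delta_zu)^2=A_h(u^2)-2uA_hu+\gamma_hu^2 .
\]
Sum this over $\omega_h$. By \eqref{eq:master}, the first term on the right contributes minus the flow of $u^2$ to the boundary nodes, which is at most zero. The other two terms are bounded at each node.
\end{proof}

To use (iii), we need enough steps of large weight. If $m_d\ge c$ for all $d$, the axis steps suffice and the next lemma is immediate, with $Z=\emptyset$. Its proof is needed only because (H1) allows $m_d$ to vanish.

\begin{lemma}\label{lem:connect}
Every sequence of grids satisfying {\rm(H1)} with $h\to0$ has a subsequence for which the following holds, with some closed null set $Z$. Each $h_de_d$ is a sum of at most $N$ steps $z$ that satisfy $w_z\ge c_Eh_d^{-2}$ on each compact set $E\subset\Omega\setminus Z$, for small $h$.
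\end{lemma}

\begin{proof}
By (H1), $m_d$, $a_{ij}^+$ and $-a_{ij}^-$ are nonnegative at the nodes, and the nodes become dense. Join two indices $i\ne j$ if $g_{ij}\not\equiv0$. For joined indices, $m_i\ge0$ and $m_j\ge0$ bound $h_i/h_j$ from above and below. Let $I$ be a connected component of this graph, and put $\eta_d=\max_{j\in I}h_j/h_d$ for $d\in I$. Along a subsequence, $\eta$ converges to a vector $\eta^*$ with positive entries.

Let $G$ be the symmetric $I\times I$ matrix with diagonal entries $a_{dd}$ and off-diagonal entries $-g_{ij}$. Then $(G\eta)_d=\eta_dm_d$. If $G\eta^*\equiv0$, then
\[
\sum_{d\in I}\eta^*_d\eta_dm_d=\eta^*\cdot G\eta=\eta\cdot G\eta^*=0,
\]
so $m_d=0$ at every node for all $d\in I$. The two nonnegative rates $q_{\pm h_de_d}$ then sum to zero, and both vanish. All remaining steps of nonzero rate preserve the parity of the sum of the grid indices over $I$. This contradicts irreducibility.

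Hence, for some $k\in I$, the function $m_k$ converges uniformly to the nonzero polynomial $(G\eta^*)_k/\eta_k^*$. For each joined pair, select a nonzero polynomial among $a_{ij}^+$ and $-a_{ij}^-$. Let $Z$ be the union, over all components, of the zero sets of these polynomials. On $E$, the steps $\pm h_ke_k$ and the selected diagonal steps within $I$ have weight at least $c_Eh_d^{-2}$ for every $d\in I$. A path from $k$ to $d$ in the graph expresses $h_de_d$ as a sum of at most $N$ such steps.
\end{proof}

\subsection{Stability and convergence}

\begin{proposition}\label{prop:stab}
Assume {\rm(H1)}. For small $h$, every vector $u$ with $\sum_xu(x)=0$ satisfies
\[
\|u\|_\infty\le C\,\|(A_h-\lambda)u\|_\infty .
\]
\end{proposition}

\begin{proof}
Otherwise there are grids with $h\to0$ and vectors $u_h$ of sum zero such that $\|u_h\|_\infty=1$ and $\|(A_h-\lambda)u_h\|_\infty\to0$. Lemma \ref{lem:apriori} applies to them. Extend $u_h$ as a constant on the cell with sides $h_1,\dots,h_N$ centred at each interior node, and by zero elsewhere. Pass to a subsequence along which Lemma \ref{lem:connect} holds and $u_h\rightharpoonup U$ in $L^2(\Omega)$.

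For $\phi\in C_c^\infty(\Omega)$, \eqref{eq:cons} gives
\[
\int_\Omega U\,(L^*-\lambda)\phi=\lim\mu_h\sum_xu_h\,(A_h^T-\lambda)\phi=\lim\mu_h\sum_x\phi\,(A_h-\lambda)u_h=0 .
\]
So $U$ is a smooth solution of $LU=\lambda U$, and it tends to zero at $\partial\Omega$ by Lemma \ref{lem:apriori}(i). It is therefore a multiple of $P$. Since $\int_\Omega U=0$, we have $U=0$.

Let $E\subset\Omega\setminus Z$ be compact. Lemmas \ref{lem:apriori}(iii) and \ref{lem:connect} give
$\|u_h(\cdot+h_de_d)-u_h\|_{L^2(E)}\le C_Eh_d$.
Adding such shifts, on a slightly larger compact set, yields
\[
\|u_h(\cdot+y)-u_h\|_{L^2(E)}\le C_E(|y|+h)\qquad\text{for small }|y| .
\]
Thus $u_h$ differs from its moving average over balls of small radius $\rho$ by at most $C_E(\rho+h)$ in $L^2(E)$. For fixed $\rho$, this average is bounded by one and tends to zero pointwise, because $U=0$. Letting $h\to0$ and then $\rho\to0$, we find that $u_h\to0$ in $L^2(E)$.

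Since $|u_h|\le1$ and $Z$ is null, $u_h\to0$ in $L^2(\Omega)$. But Lemma \ref{lem:apriori}(ii) gives $\int_\Omega u_h^2\ge c/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The eigenvalue estimate is Proposition \ref{prop:value} combined with (H2). Let $\sigma_h=\mu_h\sum_xP(x)$, which tends to $\int_\Omega P>0$, and put $p=P|_{\omega_h}/\sigma_h$. The vector $u=p-p_h$ has sum zero, and
\[
(A_h-\lambda)u=\tau_h/\sigma_h+(\lambda-\lambda_h)(p-u).
\]
Proposition \ref{prop:stab} gives $\|u\|_\infty\le Ch^2(1+\|u\|_\infty)$, so $\|u\|_\infty\le Ch^2$. Finally, $p_\Omega=p/(1+\theta)$ with $\theta=p_h^Tu/p_h^Tp_h$, and $|\theta|\le|\Omega|\,\|u\|_\infty$ by \eqref{eq:norms}. Hence $\|p_\Omega-p_h\|_\infty\le C_2h^2$.
\end{proof}

\section{Illustrations}

\subsection{One species}

If $N=1$, then $m_1=a_{11}>0$. Moreover, $P$ solves a regular ordinary differential equation and is smooth on $\overline\Omega$. Both assumptions therefore hold for small $h$. This covers the birth--death process computed in \cite[Section 7.1]{Liao}.

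\subsection{Two species with a corner singularity}

The theorem fails without (H2). Take $\Omega=(0,1)^2$, $h_1=h_2=h$, and the reactions $\emptyset\to X_1$, $\emptyset\to X_2$ and $\emptyset\to X_1+X_2$, each with propensity $2$. Then
\[
L=2(\partial_1^2+\partial_1\partial_2+\partial_2^2)-4(\partial_1+\partial_2).
\]
The six steps $\pm he_1$, $\pm he_2$, $\pm h(e_1+e_2)$ have weights $h^{-2}+O(h^{-1})$, and the other two have weight zero. So (H1) holds for small $h$.

The linear map $x\mapsto x_1+e^{2\pi i/3}x_2=\rho e^{i\vartheta}$ turns the second-order part of $L$ into $\frac32\Delta$. It sends $\Omega$ to a rhombus with angle $2\pi/3$ at the origin, and $e^{-2(x_1+x_2)/3}P$ becomes a positive Dirichlet eigenfunction of the Laplacian. Separation of variables near the corner gives
\[
P=\beta\rho^{3/2}\sin(3\vartheta/2)+o(\rho^{3/2}),
\]
where $\beta>0$ because $P>0$. Evaluating this at the node $(h,h)$ and its six neighbours, we obtain
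\[
A_hP(h,h)=\beta\big(2^{1/2}3^{3/4}+2^{3/2}-6+o(1)\big)h^{-1/2}.
\]
The constant in brackets is $0.052\ldots$, so $A_hP$ is unbounded as $h\to0$.

If \eqref{eq:main} held, summation over the nodes would show that the factor $p_\Omega/P$ has a positive limit. Also, $A_hp_\Omega=A_h(p_\Omega-p_h)+\lambda_hp_h$ would be bounded, since $\|A_h\|_\infty\le Ch^{-2}$. This is a contradiction.

\section{Discussion}

Under (H1) and (H2), second-order convergence follows from the sign of the weights, the consistency of the scheme, its conservative form and the simplicity of $\lambda$. The polynomial form of the propensities is used only in Lemma \ref{lem:connect}, and only when some $m_d$ is not bounded away from zero. The constant $C_1$ can be read off from the barrier. The constant $C_2$ comes from a compactness argument, so we obtain no information on its growth with $N$.

Both assumptions are real restrictions, here as in \cite{Liao}. Section 5.2 shows that mixed derivatives can destroy (H2) at a corner, although Proposition \ref{prop:stab} remains valid in that case. Assumption (H1) can fail even when all $m_d\ge0$. For the isomerization chain of \cite[Section 7.2]{Liao} with equal steps, $m_d\equiv0$ for $2\le d\le49$, and one of the rates $q_{\pm he_d}$ is negative wherever $b_d\ne0$. That computation therefore lies outside the theorem.

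\end{document}
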